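# Structure-preserving reduction of alternating, palindromic, and Hamiltonian eigenvalue problems is NP-hard in working precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured QR and pole-swapping algorithms need their input in Hamiltonian Hessenberg or anti-Hessenberg form. The lack of a general method for reaching these forms is known as Van Loan's curse. It is shown that, unless P = NP, no polynomial-time algorithm computes the unitary transformation to these forms, or to the corresponding Schur forms, with worst-case backward error $\mathrm{poly}(n)\,u^{1/2+\varepsilon}$. Here $u$ is the unit roundoff and $\varepsilon>0$ is fixed. The result holds for rounded data, whatever arithmetic is used afterwards, and for exact data in the standard $(1+\delta)$ model of arithmetic. The same construction shows that the distance from a Hamiltonian matrix to those without imaginary eigenvalues is NP-hard to approximate.

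## 1. Introduction

The QR and QZ algorithms begin with a unitary reduction to Hessenberg or Hessenberg-triangular form. This is the easy part of the computation. It takes $O(n^3)$ flops, and for every input its backward error is a modest multiple of the unit roundoff $u$.

For the structured eigenvalue problems of control theory this first step has been the main obstacle. Paige and Van Loan [17] introduced the Hamiltonian Schur form in 1981 and posed the problem of computing it efficiently and stably by structure-preserving transformations. Byers [4] gave a Hamiltonian QR algorithm, but the Hessenberg form that it needs could be reached only in special cases, such as single-input systems. Ammar and Mehrmann [2] traced the difficulty to a system of quadratic equations for the first column of the transformation. The difficulty became known as *Van Loan's curse*.

The same obstacle appears for alternating and palindromic pencils. The bulge-chasing algorithms of Kressner, Schröder, and Watkins [13] and the pole-swapping algorithms of Mach, Steel, Vandebril, and Watkins [15] start from anti-Hessenberg form, and the authors of [15] point out that an efficient general reduction is missing. Chu, Liu, and Mehrmann [5] proposed an $O(n^3)$ method for the Hamiltonian Schur form that avoids the Hessenberg form, and it was improved in [16]. These methods perform well, but they do not come with an unconditional error bound.

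In this paper we prove that the curse is a consequence of $\mathrm P\neq\mathrm{NP}$. Unless P = NP, no algorithm running in time polynomial in $n$ and $1/u$ can compute the transformation to any of these forms with backward error $\mathrm{poly}(n)\,u$, or even $\mathrm{poly}(n)\,u^{1/2+\varepsilon}$ (Theorem 5.1). We assume either that the data are rounded on input or that the error bound must hold in the standard model of floating-point arithmetic. For rounded data the converse is also true, so there the curse is equivalent to $\mathrm P\ne\mathrm{NP}$.

The result persists for real data whose eigenvalues have relative distance at least $n^{-\varepsilon}$ from the imaginary axis (the unit circle in the palindromic case). For pencils it persists if $n^{1-\varepsilon}$ nonzero anti-diagonals are allowed above the main one. As a by-product, the problem of finding the smallest Hamiltonian perturbation that removes all imaginary eigenvalues, studied in [1, 8], is NP-hard to approximate (Theorem 5.2).

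These are asymptotic worst-case results. They say that an efficient algorithm needs essentially twice as many digits as it delivers. We make no claim about what can be done with that many digits or more.

## 2. Basic definitions and facts

Throughout, $n=2m$, $\|\cdot\|$ is the spectral norm, $\mathrm i=\sqrt{-1}$, and
$$J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$$
has whatever order the context requires. A matrix $H$ is *Hamiltonian* if $JH$ is Hermitian. A pair $(A,B)$, or pencil $A-\lambda B$, is *alternating* if $A^*=A$ and $B^*=-B$, and *palindromic* if $B=A^*$.

A Hamiltonian matrix with $m\times m$ blocks $H_{ij}$ is in *Hamiltonian Hessenberg form* if $H_{11}$ is upper Hessenberg and $H_{21}$ vanishes outside its $(m,m)$ entry. The *Hamiltonian Schur form*, in which $H_{21}=0$ and $H_{11}$ is triangular or quasi-triangular, is a special case. A matrix is *$b$-anti-Hessenberg* if its entries with $i+j\le n-b$ vanish. The cases $b=0$ and $b=1$ are the anti-triangular and anti-Hessenberg forms.

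We call $\hat Q$ an *$\eta$-reduction* of a pair $(A,B)$ to one of these forms if there is a unitary $Q$ with $\|\hat Q-Q\|\le\eta$ such that $Q^*(A+\Delta A)Q$ and $Q^*(B+\Delta B)Q$ have that form, for some $\Delta A,\Delta B$ of norm at most $\eta\max(\|A\|,\|B\|)$. For a Hamiltonian matrix we ask the same of $Q^*(H+\Delta H)Q$, with $\|\Delta H\|\le\eta\|H\|$, and we also require $Q^*JQ=J$. We do not insist on real transformations or structured perturbations, which only makes the task easier.

Exact reductions exist for all inputs that we consider. If $H$ has no imaginary eigenvalues, an orthonormal basis $V$ of its stable invariant subspace has $m$ columns and satisfies $V^*JV=V^*JHV=0$. This yields the Hamiltonian Schur form [17]. Likewise, both coefficients of a regular alternating pair with no imaginary or infinite eigenvalues vanish, as forms, on the stable deflating subspace. A generalized Schur decomposition of the off-diagonal block then gives the anti-triangular form. The Cayley transform $(A,B)\to(A+B,A-B)$ carries this over to palindromic pairs.

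### Models of computation

The unit roundoff $u$ is a negative power of two and is part of the input. There is no overflow or underflow.

**Model R (rounded data).** The algorithm is a Turing machine that receives the data rounded to the nearest floating-point numbers. Afterwards it may use any arithmetic, including exact arithmetic.

**Model S (standard model [9]).** The algorithm receives the exact real data. Integer constants, copying, negation, and comparisons are exact, and discrete bookkeeping is charged at bit cost. Each operation $+,-,\times,/,\sqrt{\ }$ returns the exact result times $1+\delta$ with $|\delta|\le u$. All guarantees must hold for every choice of the errors $\delta$. Complex numbers are pairs of reals.

An algorithm is *efficient* if its number of steps is bounded by a polynomial in $n$, $1/u$, and, in Model R, the length of the input.

### Inertia

Let $Y$ be Hermitian of even order $2s$, and let $\gamma,b\ge0$. We call $Y$ *$(\gamma,b)$-balanced* if at most $s+b$ of its eigenvalues exceed $\gamma$ and at most $s+b$ are less than $-\gamma$. We call it *$\gamma$-split* if $s$ eigenvalues are at least $\gamma$ and the other $s$ are at most $-\gamma$. The following facts are immediate from the Courant–Fischer theorem [10].

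**Lemma 2.1.** *Let $Y$ be Hermitian of order $2s$.*

1. *If $V^*YV=0$ for some $V$ of rank at least $s-b$, then $Y$ is $(0,b)$-balanced.*
2. *If $Y$ is $(\gamma,b)$-balanced, adding a Hermitian matrix of norm at most $\gamma'$ and one of rank at most $b'$ gives a $(\gamma+\gamma',b+b')$-balanced matrix.*
3. *If $Y$ is $(\gamma,b)$-balanced and $T$ is square, then $T^*YT$ is $(\|T\|^2\gamma,b)$-balanced.*
4. *If $Y=Y_1\oplus Y_2$ is $(\gamma,b)$-balanced and $Y_2$ is $\gamma'$-split with $\gamma'>\gamma$, then $Y_1$ is $(\gamma,b)$-balanced.*

We also need a fact about polynomials.

**Lemma 2.2.** *For each $k$ there is an integer $K_k\ge1$ with the following property. If a real polynomial $f$ of degree less than $2k$ satisfies*
$$(-1)^\ell f(\ell)\le4(1+\ell^2)^k,\qquad \ell=1,\dots,2k+1,$$
*then $|f|\le K_k$ and $|f'|\le K_k$ on $[0,1]$.*

*Proof.* The numbers $\binom{2k}{\ell-1}(-1)^\ell f(\ell)$ sum to zero. They are bounded above in terms of $k$, so they are also bounded below in terms of $k$. Interpolation then bounds the coefficients of $f$. ∎

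## 3. Tests on Hermitian matrices

We start from monotone one-in-three satisfiability, which is NP-complete [18], [7, Problem LO4]. An *instance* is a collection of three-element subsets of $\{1,\dots,p\}$, called triples. A *solution* is a vector $x\in\{\pm1\}^p$ such that $x_i+x_j+x_l=-1$ for every triple $\{i,j,l\}$.

Fix an instance and an integer $k\ge2$. The construction has three further parameters: a power of two $R$, a power of two $g\ge R^9$, and an integer $r\ge1$. We write $\mathcal O(X)$ for a number or matrix of norm at most $c_kp^{c_k}X$, where $c_k$ depends **only on $k$**. We take $R$ larger than finitely many quantities of the form $\mathcal O(1)$, as required by the proofs, and call such $R$ *admissible*. Thus every power of two above a certain polynomial in $p$ is admissible. Put
$$q=p+1,\qquad K=K_k\,p,\qquad L=8K.$$

Let $e_0,\dots,e_p$ be the standard basis of $\mathbb C^q$. We encode a real vector $x=\sum_{i\ge1}x_ie_i$ by the matrix
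$$E_x=e_0x^T+xe_0^T,\qquad \|E_x\|=\|x\|.$$
We use the following vectors $a$, each with a set $\Lambda_a$ of allowed values.

| $a$ | $\Lambda_a$ |
|---|---|
| $e_i$, $\ 1\le i\le p$ | $\{-1,1\}$ |
| $e_i+e_j$, $\ 1\le i<j\le p$ | $\{-2,0,2\}$ |
| $e_i+e_j+e_l$, $\ \{i,j,l\}$ a triple | $\{-1\}$ |

A solution satisfies $a\cdot x\in\Lambda_a$ for all of these $a$.

A *test* consists of a real symmetric matrix $G$ of even order and a matrix $C$ with $q$ rows. For Hermitian $E$ and real $\tau$, its *test matrix* is
$$Y(E,\tau)=G+R\,C^*EC-\tau\,\mathrm iJ. \tag{3.1}$$
We work with $r$ copies of everything. Thus $E$ has order $qr$, with $r\times r$ blocks $E_{ij}$, and fixed matrices such as $G$, $C$, and $E_x$ tacitly stand for their Kronecker products with $I_r$. There are three types of tests. All have Gaussian integer entries and satisfy $G=\mathcal O(R)$ and $C=\mathcal O(1)$.

### Test of Type I

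These tests force $E$ to have the shape of $E_x$. Let $v$ be one of the vectors
$$e_i\ \ (0\le i\le p),\qquad e_i+\mathrm ie_j\ \ (0\le i<j\le p),\qquad e_i+e_j\ \ (1\le i<j\le p).$$
All of them satisfy $v^*E_xv=0$. For each $v$ and each sign $\sigma$, take
$$G=\sigma\begin{bmatrix}-1&0\\0&LR\end{bmatrix},\qquad C=\begin{bmatrix}v&0\end{bmatrix}.$$

### Test of Type II

These tests exclude the forbidden values of $a\cdot x$. For each $a$ and each pair of consecutive points $\beta-\rho<\beta+\rho$ of $\Lambda_a\cup\{-L,L\}$, take
$$G=\begin{bmatrix}R\rho-1&-R\beta\\-R\beta&R\rho-1\end{bmatrix},\qquad C=\begin{bmatrix}e_0&a\end{bmatrix}.$$

### Test of Type III

These tests bound $E$ from one side. For a sign $\sigma$, take
$$G=\sigma R\begin{bmatrix}-2pI_q&0\\0&I_q\end{bmatrix},\qquad C=\begin{bmatrix}I_q&0\end{bmatrix}.$$

### What the tests detect

**Lemma 3.1.** *Let $x$ be a solution and let $\tau$ be real. For tests of types I and II, $Y(E_x,\tau)$ is $1$-split. For tests of type III, $Y(wE_x,\tau)$ is $1$-split whenever $0\le w\le1$.*

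*Proof.* For types I and III, the first diagonal block of $\sigma Y$ is at most $-I$ and the second is at least $I$, so the Courant–Fischer theorem applies. For type II the eigenvalues are $R\rho-1\pm|R(a\cdot x-\beta)-\mathrm i\tau|$, and $|a\cdot x-\beta|\ge\rho\ge1$. ∎

The converse takes two steps. First we show that a matrix that nearly passes the tests gives an approximate solution whose components are matrices. Write $\|Y\|_{\rm rms}=\|Y\|_F/\sqrt r$ and $a\cdot X=\sum_ia_iX_i$. Scalar functions are applied to Hermitian matrices through their eigenvalues, and $y_+=\max(y,0)$.

**Lemma 3.2.** *Let $\gamma\ge1$, and let $E$ be Hermitian with $\|E\|\le K$. Suppose that $Y(E,0)$ is $(\gamma,\gamma^2r/R^2)$-balanced for every test of type I or II. Then there are Hermitian $r\times r$ matrices $X_1,\dots,X_p$ such that*
$$\|\operatorname{dist}(a\cdot X,\Lambda_a)\|_{\rm rms}=\mathcal O(\gamma/R)\quad\text{for all }a.$$

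*Proof.* For Hermitian $Y$ of order $2r$, with eigenvalues $\lambda_1\le\dots\le\lambda_{2r}$, let
$$\chi(Y)=\Big(\frac1r\sum_{i\le r}(\lambda_i)_+^2\Big)^{1/2}.$$
By the Hoffman–Wielandt inequality [10], $\chi$ is $1$-Lipschitz with respect to $\|\cdot\|_{\rm rms}$. For each test put $Y=Y(E,0)/R=\mathcal O(1)$. The hypothesis gives
$$\chi(\pm Y)\le(1+\|Y\|)\gamma/R=\mathcal O(\gamma/R).$$
In the rest of this proof, $\approx$ denotes equality up to $\mathcal O(\gamma/R)$ in $\|\cdot\|_{\rm rms}$.

For a test of type I we have $\sigma Y=(\sigma v^*Ev-I/R)\oplus LI$ and $\|v^*Ev\|\le2K<L$. Hence $(\sigma v^*Ev-I/R)_+\approx0$. Using both signs we get $v^*Ev\approx0$. The three families of vectors $v$ give, in turn,
$$E_{ii}\approx0,\qquad E_{ij}\approx E_{ji},\qquad E_{ij}\approx0\ \text{ for }i,j\ge1.$$
Put $X_i=(E_{0i}+E_{i0})/2$. Then $X_i$ is Hermitian, $\|X_i\|\le K$, and $E_{0i}\approx E_{i0}\approx X_i$.

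For a test of type II it follows that
$$Y\approx\begin{bmatrix}\rho I&a\cdot X-\beta I\\a\cdot X-\beta I&\rho I\end{bmatrix}.$$
The $r$ smallest eigenvalues of the right-hand side are those of $\rho I-|a\cdot X-\beta I|$. Therefore $(\rho I-|a\cdot X-\beta I|)_+\approx0$. Finally, $\|a\cdot X\|\le3K$, and for $|y|\le3K$ we have
$$\operatorname{dist}(y,\Lambda_a)=\operatorname{dist}(y,\Lambda_a\cup\{\pm L\})=\sum(\rho-|y-\beta|)_+,$$
where the sum runs over the at most four tests belonging to $a$. ∎

The second step turns the matrices into a solution. It is important that the tolerance does not depend on $r$.

**Lemma 3.3.** *If Hermitian matrices $X_1,\dots,X_p$ satisfy $\|\operatorname{dist}(a\cdot X,\Lambda_a)\|_{\rm rms}\le\delta=1/(100p^5)$ for all $a$, then the instance has a solution.*

*Proof.* All norms in this proof are rms norms. Let $Z_i=\operatorname{sign}X_i$, with $\operatorname{sign}0=1$. Then $\|Z_i-X_i\|\le\delta$, so $\|Z_i+Z_j+Z_l+I\|\le4\delta$ for every triple.

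Let $Y=Z_i+Z_j$ with $i\ne j$. The Hoffman–Wielandt inequality gives $\|\operatorname{dist}(Y,\{0,\pm2\})\|\le3\delta$. We have $[Z_i,Z_j]=(Z_i-Z_j)Y$ and $(Z_i-Z_j)^2=4I-Y^2$. Since $y^2(4-y^2)\le16\operatorname{dist}(y,\{0,\pm2\})$ on $[-2,2]$,
$$\|[Z_i,Z_j]\|^2=\tfrac1r\operatorname{tr}\,Y^2(4I-Y^2)\le48\delta.$$

Let $P_i^{\pm}=(I\pm Z_i)/2$, and put $W_x=P_p^{x_p}\cdots P_1^{x_1}$ for $x\in\{\pm1\}^p$. Every matrix $F$ satisfies
$$\sum_\pm\|P_i^\pm F\|^2=\sum_\pm\|FP_i^\pm\|^2=\|F\|^2. \tag{3.2}$$
Hence $\sum_x\|W_xF\|^2=\|F\|^2$, and the numbers $\|W_x\|^2$ form a probability distribution. Moreover,
$$W_xZ_i-x_iW_x=\sum_{j<i}P_p^{x_p}\cdots P_{j+1}^{x_{j+1}}\,[P_j^{x_j},Z_i]\,P_{j-1}^{x_{j-1}}\cdots P_1^{x_1}.$$
By (3.2), the squared norms of the $j$th term, summed over $x$, add up to $\frac12\|[Z_j,Z_i]\|^2\le24\delta$. Thus
$$\Big(\sum_x\|W_xZ_i-x_iW_x\|^2\Big)^{1/2}\le5p\sqrt\delta.$$
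For each triple the triangle inequality now gives
$$\Big(\sum_x(x_i+x_j+x_l+1)^2\|W_x\|^2\Big)^{1/2}\le15p\sqrt\delta+4\delta\le19p\sqrt\delta.$$
If $x$ violates the triple, then $(x_i+x_j+x_l+1)^2\ge4$. There are at most $p^3$ triples, so the probability that some triple is violated is at most $361p^5\delta/4<1$. ∎

Remark: The ideas in Lemma 3.3 come from the theory of nonlocal games. Extra constraints that force commutativity were used by Ji [11], and rounding by successive projections was used by Kempe, Kobayashi, Matsumoto, Toner, and Vidick [12].

## 4. Building a Hamiltonian matrix from the tests

We first combine the tests into one Hermitian pencil, in which each test is active near its own value of the parameter. Then we attach an amplifier, so that $E$ can be supplied by a change of the entries that is smaller than a rounding error.

### Combining the tests

Let $\kappa=R^4$. Number the tests of types I and II by $j=1,\dots,N$, where $N=\mathcal O(1)$, and assign to them the *frequencies* $t_j=jR^3$. Add $2k+1$ tests of type III, with signs $\sigma=(-1)^\ell$ and frequencies $t_{N+\ell}=\ell\kappa$ for $\ell=1,\dots,2k+1$. Any two frequencies differ by at least $R^3$. Denote the data of test $j$ by $G_j$ and $C_j$, and its test matrix by $Y_j$. Define
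$$M(t)=\bigoplus_j\big(G_j-(t-t_j)\,\mathrm iJ\big),\qquad C=\begin{bmatrix}C_1&C_2&\cdots\end{bmatrix}.$$

**Lemma 4.1.** *Let $t$ be real, let $t_j$ be a frequency nearest to $t$, and let $E$ be Hermitian with $\|E\|\le K$. Then*
$$M(t)+RC^*EC=T^*(Y'\oplus Y'')T,$$
*where $\|T\|,\|T^{-1}\|\le2$, $\ Y'=Y_j(E,t-t_j)+\mathcal O(1/R)$, and $Y''$ is $(R^3/4)$-split.*

*Proof.* Let $Y''$ be the matrix left after deleting block row and column $j$. It is within $\mathcal O(R)$ of $\bigoplus_{i\ne j}(t_i-t)\,\mathrm iJ$, which is $(R^3/2)$-split. The block coupling it to $Y_j(E,t-t_j)$ is $\mathcal O(R)$. Block Gaussian elimination therefore has multiplier $\mathcal O(R^{-2})$ and changes $Y_j$ by $\mathcal O(1/R)$. ∎

### The amplifier

Let $z$ be the variable of $M(t)$. Introduce new variables $y_1,\dots,y_k,\mu_1,\dots,\mu_k\in\mathbb C^{qr}$, and write $y_0=Cz$. Let $\mathcal M(t)=A_0-tB_0$ be the Hermitian pencil whose form, for real $t$, is
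$$z^*M(t)z+2\operatorname{Re}\sum_{l=1}^k\mu_l^*\big(g\kappa\,y_{l-1}-(t-\mathrm i\kappa)\,y_l\big). \tag{4.1}$$
The matrix $A_0=\mathcal O(g\kappa)$ has Gaussian integer entries. The matrix $B_0$ is $1$-split and has exactly one nonzero entry, equal to $1$ or $\pm\mathrm i$, in each row. Put
$$w(t)=(1+t^2/\kappa^2)^{-k}.$$

**Proposition 4.2.** *Let $x$ be a solution. If $Rg^{-2k}\,y_k^*E_xy_k$ is added to (4.1), the resulting pencil is nonsingular for all complex $t$ with $|\operatorname{Im}t|\le1/16$.*

*Proof.* With the variables grouped as $z$, $(y_l)$, $(\mu_l)$, the pencil is
$$\begin{bmatrix}M(t)&0&\tilde C^*\\0&\tilde E&D(\bar t)^*\\\tilde C&D(t)&0\end{bmatrix}.$$
Here $D(t)$ is block lower bidiagonal, with $(\mathrm i\kappa-t)I$ on the diagonal and $g\kappa I$ below it. The only nonzero block of $\tilde C$ is the first, $g\kappa C$. The only nonzero block of $\tilde E$ is the last diagonal one, $Rg^{-2k}E_x$. For $t\ne\pm\mathrm i\kappa$ the trailing $2\times2$ block is nonsingular, and its Schur complement is
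$$F(t)=M(t)+\tilde C^*D(\bar t)^{-*}\tilde ED(t)^{-1}\tilde C=M(t)+Rw(t)\,C^*E_xC.$$

First let $t$ be real, and apply Lemma 4.1 with $E=w(t)E_x$. We claim that $Y'$ is $\frac12$-split. If $|t-t_j|>R^3/2$, this holds because the last term of (3.1) dominates. If test $j$ has type III, it follows from Lemma 3.1. In the remaining case $t=\mathcal O(R^3)$, so $w(t)=1+\mathcal O(R^{-2})$ and $Y'=Y_j(E_x,t-t_j)+\mathcal O(1/R)$, and Lemma 3.1 applies again. Consequently $\|F(t)^{-1}\|\le8$.

In the strip $|\operatorname{Im}t|\le1/16$ we have $w'(t)=\mathcal O(1/\kappa)$. Hence
$$\|F(t)-F(\operatorname{Re}t)\|\le1/16+\mathcal O(R/\kappa)<1/8,$$
and $F(t)$ is nonsingular. ∎

So a solution lets us clear the real axis with a perturbation of size about $g^{-2k}$. The next result says that, without a solution, even perturbations of size about $g^{-k}$ cannot balance the pencil. We postpone its proof to Section 6.

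**Proposition 4.3.** *Let $\mathcal M_2(t)$ and $\Delta(t)$ be Hermitian pencils, and let $b=r/R^2$. Suppose that at every frequency $t=t_j$ the matrix $\mathcal M_2(t)$ is $1$-split, $\|\Delta(t)\|\le16g^{-k}R^{-4}$, and*
$$\big(\mathcal M(t)\oplus\mathcal M_2(t)\big)+\Delta(t)$$
*is $(0,b)$-balanced. Then the instance has a solution.*

### A real Hamiltonian matrix

**Theorem 4.4.** *Fix $k\ge2$. Let an instance, an admissible $R$, a power of two $g\ge R^9$, and an integer $r\ge1$ be given, and put $h=gR^5$. In time polynomial in $p$, $r$, and $\log g$ one can construct a real symmetric matrix $A$ of even order $n=n_0r$, where $n_0\le R$ depends only on $k$ and the instance. The entries of $A$ are multiples of $1/R$, we have $h\le\|A\|\le3h$, and the following hold.*

(i) *If the instance has a solution, there is an odd, $1$-periodic, $2R$-Lipschitz function $\psi$ such that the matrix $A'=A+Rg^{-2k}\psi(A)$, with $\psi$ applied entrywise, satisfies $\|A'-A\|\le hg^{-2k-1}$, and every eigenvalue of the Hamiltonian matrix $J^TA'$ has $|\operatorname{Re}\lambda|\ge1/16$.*

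(ii) *If the instance has no solution, there is no complex matrix $V$ with orthonormal columns, at least $n/2-r/R^2$ in number, such that*
$$\|V^*AV\|\le hg^{-k-2}\quad\text{and}\quad\|V^*JV\|\le g^{-k-2}.$$

*Proof.* We first mark the entries that will carry the solution. Let $\theta=(1,2,\dots,p)/R$, and let $S$ be the matrix of the substitution
$$\mu_k\mapsto\mu_k+\frac{\mathrm i}{2\kappa}E_\theta y_k .$$
Then $\|S\|,\|S^{-1}\|\le2$. The substitution adds to (4.1) the terms
$$y_k^*E_\theta y_k-2\operatorname{Re}\big(\tfrac{\mathrm ig}{2}\,y_k^*E_\theta y_{k-1}\big),$$
which do not involve $t$. Thus $S^*\mathcal M(t)S=A_1-tB_0$. The matrix $A_1$ has Gaussian integer entries, apart from the block $E_\theta$ in position $(y_k,y_k)$. Also $\|A_1\|=\mathcal O(gR^4)\le h$.

Next we pass to real matrices. For a complex matrix $Z$ let
$$\mathcal R(Z)=\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\\operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix},$$
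with entrywise real and imaginary parts. One fixed unitary similarity takes every $\mathcal R(Z)$ to $Z\oplus\bar Z$. The matrix $\mathcal R(-\mathrm iB_0)$ is a skew-symmetric signed permutation matrix, so a reordering of the indices turns it into $J$. Let $A$ be $\mathcal R(A_1+2hB_0)$ with the same reordering. The claims about its order, entries, and norm follow. There is a unitary $U$ with
$$U^*\big(A-\mathrm i(2h+t)J\big)U=(A_1-tB_0)\oplus\big(A_1+(4h+t)B_0\big)^T. \tag{4.2}$$

(i) Let $x$ be a solution. Let $\psi$ be the odd, $1$-periodic, piecewise linear function that interpolates $\psi(0)=\psi(\frac12)=0$ and $\psi(i/R)=x_i$ for $1\le i\le p$. Passing from $A$ to $A'$ amounts to adding $Rg^{-2k}E_x$ to the $(y_k,y_k)$ block of $A_1$. Hence
$$\|A'-A\|=Rg^{-2k}\sqrt p\le hg^{-2k-1}.$$
Since $S$ does not change $y_k$, the modified pencil $A_1-tB_0$ is congruent to the pencil of Proposition 4.2. Both modified summands in (4.2) are therefore nonsingular for $|\operatorname{Im}t|\le1/16$. Thus $A'-\lambda J$ is nonsingular for $|\operatorname{Re}\lambda|\le1/16$.

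(ii) Suppose that $V$ exists, and write $X(t)=A-\mathrm i(2h+t)J$. By Lemma 2.1, the Hermitian pencil
$$X(t)-VV^*X(t)VV^*$$
is $(0,r/R^2)$-balanced for all real $t$. All frequencies lie in $[0,h]$. On this interval the subtracted term has norm at most $4hg^{-k-2}\le4g^{-k}R^{-4}$, and the second summand of (4.2) is $1$-split. After a congruence by $U(S^{-1}\oplus I)$, the hypotheses of Proposition 4.3 hold. So the instance has a solution. ∎

Remark: The obstruction behind (ii) is an inertia count. Li and Sze [14] showed that such counts decide exactly when two Hermitian forms vanish on a common subspace of given dimension. Theorem 4.4 shows that the approximate version of that question can encode an NP-complete problem. The search for $E$ resembles static output feedback, whose version with bounded gains was proved NP-hard by Blondel and Tsitsiklis [3]. Here no pattern is imposed on the perturbation. The amplifier and the tests of type III take the place of such constraints.

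## 5. The cost of stability

### A hardness theorem

**Theorem 5.1.** *Let $0<\varepsilon\le\frac12$ and $c\ge1$ be constants, and put $\eta=cn^cu^{1/2+\varepsilon}$. Suppose that an efficient algorithm, in Model R or in Model S, computes an $\eta$-reduction for all inputs of one of the following tasks whenever $\eta<1$.*

(a) *Reduce to Hamiltonian Hessenberg form a real Hamiltonian matrix $H\neq0$ whose eigenvalues all satisfy $|\operatorname{Re}\lambda|\ge n^{-\varepsilon}\|H\|$.*

(b) *Reduce to $\lfloor n^{1-\varepsilon}\rfloor$-anti-Hessenberg form a real alternating pair $(A,B)$ of nonsingular matrices whose eigenvalues all satisfy $|\operatorname{Re}\lambda|\ge n^{-\varepsilon}\|A\|\,\|B^{-1}\|$.*

(c) *Reduce to $\lfloor n^{1-\varepsilon}\rfloor$-anti-Hessenberg form a regular real palindromic pair whose eigenvalues all have distance at least $n^{-\varepsilon}$ from the unit circle.*

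*Then* P = NP. *Conversely, if* P = NP, *then in Model R all three tasks have efficient algorithms with $\eta$ at most a constant times $\sqrt n\,u$.*

The Hamiltonian Schur, anti-Hessenberg, and anti-triangular forms are special cases of the forms in (a)–(c), so the hardness statement covers them too.

*Proof.* We use the algorithm to decide one-in-three satisfiability in polynomial time.

*Parameters.* Choose an integer $d\ge15/\varepsilon$, and then $k\ge2$ so large that
$$(2k-1)(\tfrac12+\varepsilon)\ge k+2+(c+1)(d+1).$$
Given an instance, take an admissible $R\ge1000c$ of size polynomial in $p$, and set
$$g=R^9,\qquad r=R^d,\qquad u=g^{-(2k-1)}.$$
Construct $A$ by Theorem 4.4. Then $h=R^{14}$ and $R^d\le n\le R^{d+1}$, so $n$ and $1/u$ are polynomial in $p$. Furthermore,
$$n^{-\varepsilon}\le R^{-15},\qquad b:=\lfloor n^{1-\varepsilon}\rfloor\le r/R^2,\qquad nu\le\eta\le\frac{g^{-k-2}}{1000\,n}. \tag{5.1}$$
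The *nominal input* for tasks (a), (b), and (c) is, respectively,
$$J^TA,\qquad (A,hJ),\qquad (A+hJ,\,A-hJ).$$
Its entries are multiples of $1/R$ of modulus at most $4h$. Since $4hR\le1/u$, they are floating-point numbers.

*The decision procedure.* Run the algorithm on the nominal input. In Model S, carry out its operations in binary floating-point arithmetic with unit roundoff $u/128$, storing integer constants exactly. The exponents keep polynomially many bits, so this simulation takes polynomial time.

Reject if the time bound is exceeded, an operation is undefined, or the output is not an $n\times n$ matrix with entries of modulus at most $3$. Otherwise round the real and imaginary parts of the output to multiples of $u/n$, and let $\tilde V$ consist of its first $m-b$ columns. Accept if and only if each of
$$\tilde V^*\tilde V-I,\qquad \tilde V^*A\tilde V/h,\qquad \tilde V^*J\tilde V \tag{5.2}$$
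has Frobenius norm at most $g^{-k-2}/2$. This is checked in rational arithmetic.

If we accept, then $V=\tilde V(\tilde V^*\tilde V)^{-1/2}$ satisfies the inequalities in Theorem 4.4(ii), so the instance has a solution. Now suppose that the instance has a solution. We must show that we accept.

*The hidden input.* Take $\psi$ and $A'$ from Theorem 4.4(i), and let
$$\phi(s)=s+Rg^{-2k}\psi(s).$$
This function is odd, fixes the integers, and commutes with integer shifts. Since $2R^2g^{-2k}\le u/100$, it is increasing, and
$$\phi(s)-\phi(s')=(s-s')(1+\delta),\qquad|\delta|\le u/100. \tag{5.3}$$
Applied entrywise, $\phi$ takes the nominal input to the input built in the same way from $A'$. We call this the *hidden input*.

The hidden input is legitimate. For (a) and (b) this follows from Theorem 4.4(i), because $\|A'\|\le4h$ and $1/(64h)\ge n^{-\varepsilon}$. The eigenvalues $\lambda$ of $(A',hJ)$ satisfy $|\lambda|\le4$ and $|\operatorname{Re}\lambda|\ge1/(16h)$. The eigenvalues in (c) are $(\lambda+1)/(\lambda-1)$, and their distance from the unit circle is
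$$\frac{4|\operatorname{Re}\lambda|}{|\lambda-1|\,(|\lambda+1|+|\lambda-1|)}\ge\frac1{200h}\ge n^{-\varepsilon}.$$

*Our run represents a run on the hidden input.* In Model R this is clear. By (5.3) with $s'=0$, rounding the hidden input gives exactly the nominal input.

In Model S, apply $\phi$ to every real number that occurs in our run. This gives the hidden input at the start, and it respects constants, negation, and comparisons. For an addition, (5.3) and oddness give
$$\phi(\mathrm{fl}(s+s'))=(s+s')(1+\delta_1)(1+\delta_2),\qquad \phi(s)+\phi(s')=(s+s')(1+\delta_3),$$
with $|\delta_i|\le u/100$. Hence $\phi(\mathrm{fl}(s+s'))$ is a permitted result of adding $\phi(s)$ and $\phi(s')$. Subtraction is the same. For products, quotients, and square roots, use $\phi(s)=s(1+\delta)$ on the operands and the result. At most four factors $1+\delta_i$ occur, so the total relative error is below $u$. The transformed run is therefore a legal run on the hidden input.

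*The output is accepted.* In both models the run ends in time and represents an $\eta$-reduction of the hidden input. Let $Q$ be the associated unitary matrix, and let $V$ consist of its first $m-b$ columns. Undoing $\phi$ and rounding each change the output by at most $\eta$, so $\|\tilde V-V\|\le3\eta$.

The leading block of order $m-b$ of a $b$-anti-Hessenberg matrix is zero. The same is true of $J$ times a Hamiltonian Hessenberg matrix, since $b\ge1$, and in task (a) the matrix $Q$ commutes with $J$. In all three tasks we obtain
$$\|V^*A'V\|\le5h\eta,\qquad\|V^*JV\|\le5\eta.$$
As $\|A'-A\|\le h\eta$, the matrices (5.2) have spectral norm at most $27\eta$. By (5.1) we accept. This proves P = NP.

*The converse.* We may assume that $u$ is below a small absolute constant. An exact reduction $Q$ exists by Section 2. Truncate the real and imaginary parts of its entries to multiples of $u/(2n)$. The resulting matrix $\hat Q$ has the following properties.

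- $\|\hat Q^*\hat Q-I\|_F\le3u$.
- For each rounded input matrix $X$, the entries of $\hat Q^*X\hat Q$ that should vanish have Frobenius norm at most $5u\|X\|_F$.
- In task (a), $\hat QJ=J\hat Q$.

These conditions can be checked in polynomial time. If P = NP, a matrix satisfying them can be found in polynomial time. Its unitary polar factor, which commutes with $J$ in task (a), shows that it is an $O(\sqrt n\,u)$-reduction. ∎

### Removing imaginary eigenvalues

For a Hamiltonian matrix $H$, let $\delta(H)$ be the infimum of $\|\Delta\|$ over all Hamiltonian $\Delta$ such that $H+\Delta$ has no imaginary eigenvalues. This quantity arises in passivity enforcement. Alam, Bora, Karow, Mehrmann, and Moro [1] compute upper bounds for it, and Guglielmi, Kressner, and Lubich [8] approach it by low-rank differential equations. The next result concerns exact data and involves no model of rounding.

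**Theorem 5.2.** *For every constant $c$, it is NP-hard to approximate $\delta(H)$ within a factor $2^{n^c}$ for real Hamiltonian matrices $H$ with rational entries. This holds whether $\Delta$ is required to be real or allowed to be complex.*

*Proof.* Apply Theorem 4.4 with $k=2$, $r=1$, and a value $g>4^{n^c}$ with polynomially many bits. This is possible because $n$ does not depend on $g$. Let $H=J^TA$.

If the instance has a solution, then $\delta(H)\le hg^{-5}$ by (i). Suppose that it has none, and that $H+\Delta$ has no imaginary eigenvalues. An orthonormal basis $V$ of the stable invariant subspace of $H+\Delta$ satisfies $V^*JV=0$ and $\|V^*AV\|\le\|\Delta\|$. Thus $\delta(H)\ge hg^{-4}$ by (ii). The two cases differ by the factor $g$. ∎

### The scope of the results

Theorem 5.1 also excludes error bounds that are polynomial in $n$ and in the reciprocal of the relative distance from the spectrum to the imaginary axis, times $u$. Thus, unless P = NP, keeping the eigenvalues away from the axis cannot by itself yield a stability proof in the standard model for the methods of [5, 16], or for any other efficient method.

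The hard matrices are, however, very far from normal: a perturbation at the level of rounding can change their spectrum substantially. The theorem does not cover any of the following.

- Guarantees that assume that no perturbation of the size of a rounding error moves an eigenvalue onto the axis.
- Exactly stored data processed in higher precision, including higher precision simulated through properties of IEEE arithmetic that Model S does not contain.
- Subclasses such as single-input systems, or Hamiltonian matrices with the semidefinite blocks of linear-quadratic control.
- Backward errors $\mathrm{poly}(n)\,u^\alpha$ with $\alpha\le\frac12$.

The last item leaves room for structured analogues of Colbrook's theorem [6], which computes an unstructured Schur form with error $\eta$ using $O(\log(n/\eta))$ bits. In that language, Theorem 5.1 says that $(2-\varepsilon)\log_2(1/\eta)+O(\log n)$ bits are not enough for an efficient deterministic structured reduction in Model R or S, unless P = NP.

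## 6. Justification of the amplifier

It remains to prove Proposition 4.3. The idea is as follows. A perturbation can pass through the amplifier twice, gaining a factor $g^{2k}$, or at most once, gaining at most $g^k$. The second kind of effect stays negligible, and this is the source of the exponent $\frac12$. The first kind feeds a matrix into the tests. That matrix may be large and may depend on $t$. However, the dependence is polynomial of low degree, and the tests of type III force it to be bounded and nearly constant where it matters.

We use Lemma 2.1 throughout without further mention.

### Removing the amplifier

Let $t$ be one of the frequencies, and put $\alpha=(t-\mathrm i\kappa)/(g\kappa)$. Then $1/g\le|\alpha|\le1$. Introduce variables $y$, $\mu$, and $\xi_l,\nu_l$ for $2\le l\le k$ by the invertible substitution
$$y_l=\alpha^{-l}y+\sum_{s=l+1}^k\alpha^{s-l-1}\xi_s,\qquad g\kappa\,\mu_l=\bar\alpha^{\,l-1}\mu+\nu_l\qquad(1\le l\le k),$$
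where $\nu_1=0$. Then $y_{l-1}-\alpha y_l=\xi_l$ for $l\ge2$, and
$$\sum_{l=1}^k\alpha^{l-1}(y_{l-1}-\alpha y_l)=Cz-y.$$
The form (4.1) becomes
$$z^*M(t)z+2\operatorname{Re}\mu^*(Cz-y)+2\operatorname{Re}\sum_{l\ge2}\nu_l^*\xi_l .$$

The block column of the substitution that belongs to $y$ is $\mathcal O(g^k)$, and all others are $\mathcal O(1)$. Hence every block of the transformed $\Delta(t)$ is $\mathcal O(R^{-4})$, except for the $(y,y)$ block. If $\Delta_{ls}(t)$ denotes the $(y_l,y_s)$ block of $\Delta(t)$, the exceptional block is
$$|\alpha|^{-2k}\sum_{l,s=1}^k\bar\alpha^{\,k-l}\alpha^{k-s}\Delta_{ls}(t)=R\,w(t)P(t).$$
Since $|\alpha|^{-2k}=g^{2k}w(t)$, this defines a Hermitian matrix polynomial $P$ of degree at most $2k-1$ in the real variable $t$. It is the same polynomial for all frequencies.

Discard the small blocks, and then the $1$-split summands $\mathcal M_2(t)$ and $2\operatorname{Re}\sum\nu_l^*\xi_l$. We conclude that at every frequency the form
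$$z^*M(t)z+2\operatorname{Re}\mu^*(Cz-y)+Rw(t)\,y^*P(t)y \tag{6.1}$$
is $(\mathcal O(R^{-4}),b)$-balanced.

### Bounding the polynomial

Let $t=\ell\kappa$ and $\sigma=(-1)^\ell$, where $1\le\ell\le2k+1$. One block of $M=M(t)$ is the matrix $G$ of a test of type III, and the others are $(R^3/4)$-split. So $M$ is $1$-split, and
$$\Phi:=CM^{-1}C^*=-\frac{\sigma}{2pR}I+\mathcal O(R^{-3}).$$
In particular $-\sigma\Phi\ge I/(3pR)$ and $\|\Phi^{-1}\|\le3pR$.

Complete squares by setting $z'=z+M^{-1}C^*\mu$ and $\mu'=\mu+\Phi^{-1}y$. Then (6.1) becomes
$$z'^*Mz'-\mu'^*\Phi\mu'+y^*\big(\Phi^{-1}+Rw(t)P(t)\big)y.$$
The map from the new variables to the old ones has norm $\mathcal O(R)$, so this form is $(\mathcal O(R^{-2}),b)$-balanced.

Multiply the form by $\sigma$. Its first two summands already supply eigenvalues of size at least $1/(3pR)$, which exceeds the tolerance $\mathcal O(R^{-2})$, and the number of these positive eigenvalues is half the total order. Therefore $\sigma(\Phi^{-1}+Rw(t)P(t))$ has at most $b$ eigenvalues greater than $1$. It follows that
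$$(-1)^\ell\,y^*P(\ell\kappa)y\le4p(1+\ell^2)^k\|y\|^2$$
on a subspace of codimension at most $b$.

Let $\Pi$ be the orthogonal projector onto the intersection of these $2k+1$ subspaces. For each unit vector $y$ in its range, apply Lemma 2.2 to $f(s)=y^*P(s\kappa)y/p$. With $E=\Pi P(0)\Pi$ we obtain
$$\|\Pi P(s\kappa)\Pi\|\le K,\qquad\|\Pi P(s\kappa)\Pi-E\|\le Ks\qquad(0\le s\le1). \tag{6.2}$$
Moreover, $P(t)-\Pi P(t)\Pi$ has rank at most $2(2k+1)b$.

### Reading off the tests

Now let $j\le N$, and put $E_j=w(t_j)\,\Pi P(t_j)\Pi$. Since $t_j/\kappa=\mathcal O(1/R)$, (6.2) gives
$$\|E_j\|\le K,\qquad E_j=E+\mathcal O(1/R).$$
Replace $w(t_j)P(t_j)$ by $E_j$ in (6.1). The resulting form is $(\mathcal O(R^{-4}),b')$-balanced, where $b'=(4k+3)b$. The substitution
$$y=Cz+y',\qquad\mu=RE_j\big(Cz+\tfrac12y'\big)-\mu'$$
has norm $\mathcal O(R)$ and turns it into
$$z^*\big(M(t_j)+RC^*E_jC\big)z+2\operatorname{Re}\mu'^*y'.$$
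The last summand is $1$-split, so $M(t_j)+RC^*E_jC$ is $(\mathcal O(R^{-2}),b')$-balanced. By Lemma 4.1, $Y_j(E_j,0)$ is $(\mathcal O(1/R),b')$-balanced. Hence $Y_j(E,0)$ is $(\mathcal O(1),b')$-balanced.

This holds for every test of type I or II, with one and the same matrix $E$, and $\|E\|\le K$. Since $b'=(4k+3)r/R^2$, Lemma 3.2 applies with $\gamma=\mathcal O(1)$. It gives matrices $X_i$ whose errors are $\mathcal O(1/R)$. For admissible $R$ these errors are at most $1/(100p^5)$, and Lemma 3.3 provides a solution. This proves Proposition 4.3. ∎

## 7. Conclusions

The missing first step of structured QR and pole-swapping algorithms meets a complexity barrier. With rounded data, or in the standard model of arithmetic, no efficient algorithm computes the structure-preserving transformation to Hessenberg or Schur form with worst-case backward error $\mathrm{poly}(n)\,u^{1/2+\varepsilon}$, unless P = NP. This holds for real Hamiltonian, alternating, and palindromic problems, even when the eigenvalues stay at relative distance $n^{-\varepsilon}$ from the imaginary axis or the unit circle. If $\mathrm P\ne\mathrm{NP}$, an efficient method with a proved error bound must therefore use extra precision, accept the loss of about half the digits or more, or assume more about its input.
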